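\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\RGNMR}{\texttt{RGNMR}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{A short proof of the linear convergence of RGNMR\\ for robust matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\RGNMR{} is a Gauss--Newton method that completes a low rank matrix from a
sample of entries containing outliers. Vaknin Laufer and Nadler proved that a
constrained version of it converges linearly from an accurate starting point.
We give a short, self-contained proof of their theorem, whose only
probabilistic tools are the scalar and matrix Chernoff bounds. Each iteration is
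treated as a least squares problem on one fixed linear space, and the nonlinear
terms are bounded by counting observed entries in small rectangles. The proof
also needs weaker hypotheses. For rank $r$, incoherence $\mu$ and condition
number $\kappa$, the admissible fraction of outliers grows from order
$1/(\mu r\kappa)$ to order $1/(\mu r)$, and the term $\mu^2r^2\kappa^2$ in the
sample complexity drops to $\mu r\kappa\log(2\mu r\kappa)$.
\end{abstract}

\section{Introduction}

In robust matrix completion one sees some entries of $X=L^*+S^*$, where $L^*$
has rank $r$ and $S^*$ is sparse with entries of any size, and the task is to
find $L^*$. The \RGNMR{} method of \citet{VLN} alternates between discarding
entries with large residuals and taking a Gauss--Newton step on the factors of
the estimate. The main result of that paper, its Theorem 3.1, is a local linear
convergence guarantee. Here we prove it by a more direct route.

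\paragraph{Related work.}
\RGNMR{} extends the method of \citet{ZN}, which assumes clean data. Its
analysis uses the thresholding rule of \citet{Yi}, and our
Lemma~\ref{lem:trim} is their argument.

Several other ideas below have earlier sources. That sampling nearly preserves
norms on the tangent space at $L^*$ is due to \citet{CR}; \citet{Recht} derives
it from matrix concentration. That tangent matrices carry little mass on sparse
sets is a form of the rank-sparsity incoherence of \citet{CSPW}. Splitting the
error into a tangent part and a quadratic remainder is familiar from
\citet{KMO} and \citet{SL}, and the latter also construct nearby exact
factorizations with bounded rows. Counting edges in rectangles by a union bound
is one step of the spectral estimates of \citet{FKS} and \citet{FO}.

For Riemannian gradient descent, \citet{ZY} obtain local convergence with an
outlier fraction of order $1/(\mu r)$, in a neighborhood that shrinks with the
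sampling probability. Without outliers, \citet{CLY} and \citet{Hariri} prove
global guarantees that are linear in the rank, up to logarithms, for other
nonconvex algorithms.

\paragraph{Limitations of the existing proof.}
The only earlier proof we know of is the original one. It passes through
eighteen lemmas, seven of them quoted from \citet{ZN} and \citet{Yi}. The quoted
results include a restricted isometry property that is uniform over a
neighborhood of $L^*$, a perturbation theorem for factorizations, and a
consequence of the spectral estimate for random bipartite graphs in
\citet{KMO}. That proof also tracks the imbalance of the factors, through
Procrustes distances, at every iteration.

\paragraph{Our contributions.}
We use none of these results. Three observations replace them.
\begin{enumerate}
\item[(i)] Each error matrix lies in the fixed tangent space at $L^*$, up to at
most three products of small factors with bounded rows. So sampling and
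thresholding need only be understood on a linear space.
\item[(ii)] The sampled norm of such a product is bounded by the number of
observed entries in a small rectangle. One union bound controls this number,
with no spectral estimate.
\item[(iii)] A feasible exact factorization is obtained by projecting the
current left factor onto the column space of $L^*$. Balance is used only once,
for the starting point.
\end{enumerate}
The whole proof consists of four short lemmas and one induction, given in
Appendices~\ref{app:thm} and~\ref{app:lem}.

\section{The RGNMR algorithm}\label{sec:alg}

We recall the version analyzed by \citet[Algorithm 2]{VLN}. Let
$\Omega\subseteq[n_1]\times[n_2]$ be the set of observed entries, with $r_i$ of
them in row $i$ and $c_j$ in column $j$. Write
$\|A\|_{F(\Gamma)}^2=\sum_{(i,j)\in\Gamma}A_{ij}^2$, and let $\|A\|_{2,\infty}$
be the largest Euclidean norm of a row of $A$. The nonzero singular values of
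$L^*$ are $\sigma_1^*\ge\dots\ge\sigma_r^*$. The factors
$U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$ are kept in
\[
\mathcal B_\mu=\Big\{(U,V):\ \|U\|_{2,\infty}^2\le 3\mu r\sigma_1^*/n_1,\quad
\|V\|_{2,\infty}^2\le 3\mu r\sigma_1^*/n_2\Big\}.
\]
Given parameters $\alpha,\gamma,\delta>0$ with $\gamma\alpha<1$ and the estimate
$L_t=U_tV_t^\top$, an iteration has two steps.

\emph{Removal.} Let $\tau_i$ be the $\lceil\gamma\alpha r_i\rceil$-th largest
magnitude among the observed entries of $L_t-X$ in row $i$, or $0$ if $r_i=0$.
Define $\tau_j'$ likewise for column $j$, and put
\[
\Lambda_t=\{(i,j)\in\Omega:\ |(L_t-X)_{ij}|>\max(\tau_i,\tau_j')\},
\qquad \Omega_t=\Omega\setminus\Lambda_t .
\]

\emph{Update.} The linearization of $UV^\top$ at $(U_t,V_t)$ is
\begin{equation}\label{eq:lin}
M_t(U,V)=U_tV^\top+UV_t^\top-U_tV_t^\top=UV^\top-(U-U_t)(V-V_t)^\top .
\end{equation}
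The pair $(U_{t+1},V_{t+1})$ is any minimizer of
$\|M_t(U,V)-X\|_{F(\Omega_t)}$ subject to
\begin{equation}\label{eq:feasible}
(U,V)\in\mathcal B_\mu,\qquad \|U-U_t\|_F^2+\|V-V_t\|_F^2\le\delta/4^{t+1}.
\end{equation}
If $(U_t,V_t)\in\mathcal B_\mu$, this set is compact and nonempty, so a
minimizer exists.

\begin{remark}
Ties may be treated differently. The proof applies unchanged if one ranks the
residuals in each row and column, breaking ties arbitrarily, and removes those
among both the first $\lceil\gamma\alpha r_i\rceil$ of their row and the first
$\lceil\gamma\alpha c_j\rceil$ of their column.
\end{remark}

\section{Recovery guarantees}

\paragraph{Notations.}
We take $n_1\ge n_2$ and set $\kappa=\sigma_1^*/\sigma_r^*$. The orthogonal
projections onto the column and row spaces of $L^*$ are $P$ and $Q$, with
$P_\perp=I-P$ and $Q_\perp=I-Q$. The set of corrupted observations is
$\Lambda_*=\{(i,j)\in\Omega:S^*_{ij}\ne0\}$. Standard basis vectors are
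$\mathbf e_i$, and $\|\cdot\|_{op}$ is the operator norm.

\paragraph{Assumptions.} The model is that of \citet{VLN}.

\begin{assumption}\label{as:inc}
$L^*$ has rank $r$, and $\|P\mathbf e_i\|^2\le\mu r/n_1$ and
$\|Q\mathbf e_j\|^2\le\mu r/n_2$ for all $i,j$. (This forces $\mu\ge1$.)
\end{assumption}
\begin{assumption}\label{as:ber}
The entries belong to $\Omega$ independently, each with probability $p$.
\end{assumption}
\begin{assumption}\label{as:out}
$\Lambda_*$ has at most $\alpha r_i$ entries in each row $i$ and at most
$\alpha c_j$ in each column $j$.
\end{assumption}

\paragraph{Main theorem.}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for all
$C,c_l,c_e,c_\alpha,c_\gamma\ge C_0$. Let Assumptions
\ref{as:inc}--\ref{as:out} hold with
\begin{equation}\label{eq:hyp}
0<\alpha\le\frac1{c_\alpha\mu r},\qquad
p\ge\frac{C\mu r}{n_2}\max\{\log n_1,\ \kappa\log(2\mu r\kappa)\},
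\end{equation}
and let $c_\gamma\le\gamma\le\sqrt{c_\alpha}$ and
$25\sigma_r^*/(c_e^2\kappa)\le\delta\le\sigma_r^*/(c_e\kappa)$. With probability
at least $1-2/n_1$, for every starting point $(U_0,V_0)\in\mathcal B_\mu$ with
\begin{equation}\label{eq:init}
\|U_0V_0^\top-L^*\|_F\le\frac{\sigma_r^*}{c_e\sqrt\kappa},\qquad
\|U_0^\top U_0-V_0^\top V_0\|_F\le\frac{\sigma_r^*}{2c_l},
\end{equation}
the iterates of Section~\ref{sec:alg} satisfy
\[
\|L_t-L^*\|_F\le\frac1{2^t}\,\frac{\sigma_r^*}{c_e\sqrt\kappa}
\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{remark}
The event of probability $1-2/n_1$ does not involve $S^*$, the starting point or
the choice of minimizers. All three may therefore depend on $\Omega$.
\end{remark}

\paragraph{Comparison to other recovery guarantees.}
Theorem 3.1 of \citet{VLN} has the same algorithm, starting region, ranges of
$\gamma$ and $\delta$, and error bound. It asserts probability $1-6/n_1$ under
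the conditions
\[
\alpha<\frac1{c_\alpha\mu r\kappa},\qquad
p\ge\frac{C\mu r}{n_2}\max\{\log n_1,\ \mu r\kappa^2\}.
\]
These imply \eqref{eq:hyp}, because $\kappa\ge1$ and $\log(2x)\le x$ for
$x\ge1$. Hence Theorem~\ref{thm:main} contains their theorem.
Table~\ref{tab} lists the conditions.

\begin{table}[h]
\centering
\caption{Conditions for local linear convergence, up to absolute constants.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Result & Lower bound on $pn_2$ & Upper bound on $\alpha$\\
\midrule
\citet{Yi}, gradient descent & $\mu^2r^2\kappa^4\log n_1$ & $1/(\mu r\kappa^2)$\\
\citet{VLN} & $\mu r\max\{\log n_1,\mu r\kappa^2\}$ & $1/(\mu r\kappa)$\\
Theorem~\ref{thm:main} & $\mu r\max\{\log n_1,\kappa\log(2\mu r\kappa)\}$ & $1/(\mu r)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and future research}

Like the result it reproves, Theorem~\ref{thm:main} is local and concerns the
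constrained algorithm with the correct rank. We do not revisit the separate
initialization result of \citet[Theorem 3.2]{VLN}. It requires
$pn_2\gtrsim\mu r^2\kappa^4\log n_1$ and
$\alpha\lesssim1/(\mu r^{3/2}\kappa^2)$, so our weaker hypotheses improve the
overall guarantee only if a better initialization is found. A factor $\kappa$
remains in the condition on $p$. It comes from the row bound in
$\mathcal B_\mu$, and we do not know whether it is needed. The constants have
not been optimized.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

Dividing $X$ and $\delta$ by $\sigma_r^*$ and the factors by
$\sqrt{\sigma_r^*}$, we may assume $\sigma_r^*=1$ and $\sigma_1^*=\kappa$. Fix
$\epsilon=1/200$ and $C_0=10^{12}$. The hypotheses of the theorem are in force
throughout. Write
\[
d_t=\|L_t-L^*\|_F,\qquad \|A\|_\Gamma=p^{-1/2}\|A\|_{F(\Gamma)},\qquad
A^\perp=P_\perp AQ_\perp,\qquad A^\parallel=A-A^\perp .
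\]
Thus $A^\parallel$ is the orthogonal projection of $A$ onto the tangent space
$\T=\{W:W^\perp=0\}$. We use two terms.
\begin{itemize}
\item A set $\Gamma\subseteq\Omega$ is \emph{thin} if it has at most
$\lceil\gamma\alpha r_i\rceil$ entries in each row $i$ and at most
$\lceil\gamma\alpha c_j\rceil$ in each column $j$. Both $\Lambda_*$ and
$\Lambda_t$ are thin.
\item A matrix $A\in\mathbb R^{n\times r}$ is \emph{flat} if
$\|A\|_{2,\infty}^2\le\nu/n$, where $\nu=12\mu r\kappa$. The difference of two
pairs in $\mathcal B_\mu$ consists of two flat matrices.
\end{itemize}

\subsection{Auxiliary lemmas for Theorem \ref{thm:main}}

The first two lemmas describe the effect of sampling. The last two are
deterministic. All four are proved in Appendix~\ref{app:lem}.

\begin{lemma}[tangent matrices]\label{lem:tan}
With probability at least $1-1/n_1$, every $W\in\T$ and every thin set $\Gamma$
satisfy
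\[
\tfrac12\|W\|_F^2\le\|W\|_\Omega^2\le2\|W\|_F^2,\qquad
\|W\|_\Gamma\le\epsilon\|W\|_F .
\]
\end{lemma}

\begin{lemma}[small products]\label{lem:prod}
With probability at least $1-1/n_1$, we have $\|AB^\top\|_\Omega\le\epsilon h$
for all $h\le\epsilon/8$ and all flat $A\in\mathbb R^{n_1\times r}$,
$B\in\mathbb R^{n_2\times r}$ with $\|A\|_F,\|B\|_F\le h$.
\end{lemma}

\begin{lemma}[factors]\label{lem:fac}
For every $t\ge0$ we have $d_t\le\epsilon/32$, and the matrices $P_\perp U_t$
and $Q_\perp V_t$ are flat, with Frobenius norms at most $2d_t$. Moreover, there
is a pair $(U^*,V^*)\in\mathcal B_\mu$ with
\[
U^*V^{*\top}=L^*,\qquad \|U_t-U^*\|_F^2+\|V_t-V^*\|_F^2\le4d_t^2 .
\]
\end{lemma}

\begin{lemma}[undetected outliers]\label{lem:trim}
For every $t\ge0$,
$\ \|L_t-X\|_{\Lambda_*\setminus\Lambda_t}\le\epsilon\|L_t-L^*\|_\Omega$.
\end{lemma}

\subsection{The induction}

\begin{proof}[Proof of Theorem \ref{thm:main}]
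Work on the event where Lemmas~\ref{lem:tan} and~\ref{lem:prod} both hold. Let
$\rho_t=2^{-t}/(c_e\sqrt\kappa)$. We have $d_0\le\rho_0$ by \eqref{eq:init}.
Suppose $d_t\le\rho_t$, and put
\[
E=L_t-L^*,\qquad G=M_t(U_{t+1},V_{t+1})-L^*,\qquad h=2(d_t+d_{t+1}).
\]
By Lemma~\ref{lem:fac}, $h\le\epsilon/8$.

\emph{Both errors are nearly tangent.} Since $P_\perp L^*=0$, we have
$E^\perp=(P_\perp U_t)(Q_\perp V_t)^\top$ and
\[
G^\perp=(P_\perp U_t)(Q_\perp V_{t+1})^\top+(P_\perp U_{t+1})(Q_\perp V_t)^\top
-(P_\perp U_t)(Q_\perp V_t)^\top .
\]
By Lemma~\ref{lem:fac}, each factor here is flat and has Frobenius norm at most
$h$. With Lemma~\ref{lem:prod} this gives
\begin{equation}\label{eq:normal}
\|E^\perp\|_\Omega\le\epsilon h,\qquad \|G^\perp\|_\Omega\le3\epsilon h,\qquad
\|G^\perp\|_F\le3h^2\le\epsilon h .
\end{equation}

\emph{The retained outliers are small.} As $\|E^\parallel\|_F\le d_t\le h/2$,
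Lemma~\ref{lem:tan} and \eqref{eq:normal} give $\|E\|_\Omega\le h$ and
$\|E\|_{\Lambda_*}\le2\epsilon h$. Now $S^*=E-(L_t-X)$, so
Lemma~\ref{lem:trim} yields
\begin{equation}\label{eq:S}
\|S^*\|_{\Omega_t}=\|S^*\|_{\Lambda_*\setminus\Lambda_t}
\le\|E\|_{\Lambda_*}+\epsilon\|E\|_\Omega\le3\epsilon h .
\end{equation}

\emph{The update fits $L^*$ on the retained entries.} The pair $(U^*,V^*)$ of
Lemma~\ref{lem:fac} satisfies \eqref{eq:feasible}, because
$4d_t^2\le16/(4^{t+1}c_e^2\kappa)\le\delta/4^{t+1}$. By \eqref{eq:lin},
$M_t(U^*,V^*)=L^*-\Delta$ with $\Delta=(U^*-U_t)(V^*-V_t)^\top$. The two factors
of $\Delta$ are flat and have Frobenius norm at most $h$, so
$\|\Delta\|_\Omega\le\epsilon h$ by Lemma~\ref{lem:prod}. The update is a
minimizer, which means $\|G-S^*\|_{\Omega_t}\le\|\Delta+S^*\|_{\Omega_t}$.
By \eqref{eq:S},
\begin{equation}\label{eq:fit}
\|G\|_{\Omega_t}\le\|\Delta\|_\Omega+2\|S^*\|_{\Omega_t}\le7\epsilon h .
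\end{equation}

\emph{It therefore fits $L^*$ everywhere.} Since $\Lambda_t$ is thin,
Lemma~\ref{lem:tan}, \eqref{eq:normal} and \eqref{eq:fit} give
\[
\tfrac12\|G^\parallel\|_F\le\|G^\parallel\|_\Omega-\|G^\parallel\|_{\Lambda_t}
\le\|G^\parallel\|_{\Omega_t}\le\|G\|_{\Omega_t}+\|G^\perp\|_\Omega\le10\epsilon h .
\]
Hence $\|G\|_F\le21\epsilon h\le\frac14(d_t+d_{t+1})$. Finally,
$L_{t+1}-L^*=G+(U_{t+1}-U_t)(V_{t+1}-V_t)^\top$ by \eqref{eq:lin}. By
\eqref{eq:feasible} and $\delta\le1/(c_e\kappa)$, the last product has Frobenius
norm at most $\delta/(2\cdot4^{t+1})\le\rho_t/8$. Therefore
\[
d_{t+1}\le\tfrac14(\rho_t+d_{t+1})+\tfrac18\rho_t ,
\]
that is, $d_{t+1}\le\rho_t/2=\rho_{t+1}$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:tan}--\ref{lem:trim}}\label{app:lem}

We use two standard tail bounds. First, a binomial variable $Y$ with mean
$\lambda$ satisfies
\begin{equation}\label{eq:bin}
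\Pr(Y\ge m)\le(\e\lambda/m)^m\qquad\text{for all real } m\ge\lambda,\ m>0 .
\end{equation}
Second, let $Y_k$ be independent positive semidefinite $N\times N$ matrices with
$\|Y_k\|_{op}\le\beta$ and $\sum_k\mathbb EY_k=I$. The matrix Chernoff bound
\citep[Theorem 1.1]{Tropp} gives
\begin{equation}\label{eq:chernoff}
\Pr\Big(\textstyle\sum_kY_k\text{ has an eigenvalue outside }[\tfrac12,2]\Big)
\le2N\e^{-1/(8\beta)} .
\end{equation}

\subsection{Proof of Lemma \ref{lem:tan}}

\begin{proof}
Note that \eqref{eq:hyp} and $p\le1$ force $n_1\ge2$. Let
$z_{ij}=(\mathbf e_i\mathbf e_j^\top)^\parallel$. Then
$W_{ij}=\langle z_{ij},W\rangle$ for $W\in\T$, and
$\|z_{ij}\|_F^2\le\|P\mathbf e_i\|^2+\|Q\mathbf e_j\|^2\le2\mu r/n_2$. Apply
\eqref{eq:chernoff} on $\T$ to the operators
$p^{-1}\mathbf 1_{\{(i,j)\in\Omega\}}\,z_{ij}\otimes z_{ij}$, whose sum has the
quadratic form $\|W\|_\Omega^2$. Apply it also, with $N=1$, to the sums
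$r_i/(pn_2)$ and $c_j/(pn_1)$. In each case we may take
$\beta=2\mu r/(pn_2)\le2/(C\log n_1)$. So, outside an event of probability
$2(n_1^2+2n_1)n_1^{-C/16}\le1/n_1$, the first assertion holds, and
$r_i\le2pn_2$ and $c_j\le2pn_1$ for all $i,j$.

A thin set $\Gamma$ then has at most $\theta pn_2$ entries in each row and
$\theta pn_1$ in each column, where $\theta=2\gamma\alpha+1/(pn_2)$. For
$W\in\T$ we have $W=P(PW)+(P_\perp W)Q$, so Assumption~\ref{as:inc} gives
\[
W_{ij}^2\le\frac{2\mu r}{n_1}\|PW\mathbf e_j\|^2
+\frac{2\mu r}{n_2}\|\mathbf e_i^\top P_\perp W\|^2 .
\]
Summing over $\Gamma$ yields
$\|W\|_\Gamma^2\le2\theta\mu r(\|PW\|_F^2+\|P_\perp W\|_F^2)
=2\theta\mu r\|W\|_F^2$. Finally,
$2\theta\mu r\le4/\sqrt{c_\alpha}+2/(C\log n_1)\le\epsilon^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:prod}}

\begin{proof}
Put $\eta=\epsilon^2/(2\nu)$ and $D=\eta pn_2$. Then
$1/\eta\le10^6\mu r\kappa$, and \eqref{eq:hyp} gives
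\begin{equation}\label{eq:D}
D\ge10^6\log(2\mu r\kappa)\ge17+5\log(1/\eta).
\end{equation}

\emph{Counting.} Let $s\le\eta/16$ be a positive multiple of $1/n_2$. An
$s$-block is a set $I\times J$ with $|I|=\lceil sn_1\rceil\le2sn_1$ and
$|J|=sn_2$. By $\binom nk\le(\e n/k)^k$, there are at most $(\e/s)^{3sn_1}$
such blocks. The number of observed entries in one of them is binomial with mean
at most $2ps^2n_1n_2=(2s/\eta)Dsn_1$. By \eqref{eq:bin}, the probability that
some $s$-block contains at least $Dsn_1$ observed entries is at most
$q^{sn_1}$, where
\[
q=\Big(\frac{\e}{s}\Big)^3\Big(\frac{2\e s}{\eta}\Big)^D
\le\Big(\frac{\e}{s}\Big)^3\Big(\frac{2\e s}{\eta}\Big)^5\e^{5-D}
\le\e^{17-D}\eta^{-5}s^2\le s^2 .
\]
Here we used $2\e s/\eta\le1/\e$ and \eqref{eq:D}. Since $s\log(1/s)$ increases
on $[1/n_1,1/\e]$, we have $s^{2sn_1}\le n_1^{-2}$. There are at most $n_1$
values of $s$. So with probability at least $1-1/n_1$, for all of them, every
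$s$-block contains at most $Dsn_1$ observed entries. Assume this event.

\emph{From blocks to products.} Given $A$, $B$ and $h$, set
\[
x_i=\frac{n_1}{\nu}\|\mathbf e_i^\top A\|^2,\qquad
y_j=\frac{n_2}{\nu}\|\mathbf e_j^\top B\|^2,\qquad
u=\frac{h^2}{\nu}\le\frac{\eta}{32}.
\]
Then $x_i,y_j\in[0,1]$, $\sum_ix_i\le un_1$ and $\sum_jy_j\le un_2$. We claim
that
\[
\sum_{(i,j)\in\Omega}x_iy_j\le2Dun_1 .
\]
If $un_2\le1$, even the sum over all pairs is at most $u^2n_1n_2\le un_1$.
Otherwise let $s=\lceil un_2\rceil/n_2\in[u,2u]$. The sum is linear in $x$ with
nonnegative coefficients. It therefore does not decrease when $x$ is replaced by
the indicator of the $\lceil sn_1\rceil$ indices with the largest coefficients.
Then replace $y$ in the same way by the indicator of $sn_2$ indices. The sum now
counts the observed entries of an $s$-block, so it is at most
$Dsn_1\le2Dun_1$. This proves the claim. By the Cauchy--Schwarz inequality,
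\[
\|AB^\top\|_\Omega^2\le\frac{\nu^2}{pn_1n_2}\sum_{(i,j)\in\Omega}x_iy_j
\le2\eta\nu^2u=\epsilon^2h^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:fac}}

\begin{proof}
\emph{The factors stay well conditioned.} By \eqref{eq:init} and Weyl's
inequality, $L_0$ has rank $r$, and its nonzero singular values lie in
$[1-1/c_e,\kappa+1/c_e]$. Let $a$ be a singular value of $U_0$, with unit left
and right singular vectors $x$ and $y$, and let $b=\|V_0y\|$. Since $x$ lies in
the column space of $L_0$, the number $ab=\|L_0^\top x\|$ is in the same
interval. Also
\[
|a^2-ab|\le|a^2-b^2|=|y^\top(U_0^\top U_0-V_0^\top V_0)y|\le1/(2c_l).
\]
Thus $a\in[0.9,1.1\sqrt\kappa]$, and the same holds for $V_0$. Summing the step
lengths in \eqref{eq:feasible} shows that $\|U_t-U_0\|_F$ and $\|V_t-V_0\|_F$
are at most $\sqrt\delta\le(c_e\kappa)^{-1/2}$. Hence, for every $t$, all
singular values of $U_t$ and $V_t$ lie in $[\frac34,\frac32\sqrt\kappa]$, and
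\[
d_t\le d_0+\|(U_t-U_0)V_t^\top\|_F+\|U_0(V_t-V_0)^\top\|_F
\le4/\sqrt{c_e}\le\epsilon/32 .
\]

\emph{An exact factorization.} Let $E=L_t-L^*$ and $U^*=PU_t$. From
$(U_t-U^*)V_t^\top=P_\perp E$ we get $\|U_t-U^*\|_F\le2\|P_\perp E\|_F$. The
smallest singular value of $U^*$ is then at least $\frac34-2d_t\ge\frac12$, so
its columns form a basis of the column space of $L^*$. Therefore
$V^*=L^{*\top}U^*(U^{*\top}U^*)^{-1}$ satisfies $U^*V^{*\top}=L^*$ and
$V^*=QV^*$. From $U^*(V_t-V^*)^\top=PE$ we get
$\|V_t-V^*\|_F\le2\|PE\|_F$. The two squared distances thus sum to at most
$4d_t^2$.

Both $U^*$ and $V^*$ have operator norm at most
$\frac32\sqrt\kappa+2d_t\le\sqrt{3\kappa}$. Since $U^*=PU^*$ and $V^*=QV^*$,
Assumption~\ref{as:inc} gives $(U^*,V^*)\in\mathcal B_\mu$. In particular,
$P_\perp U_t=U_t-U^*$ is flat, with Frobenius norm at most $2d_t$. Exchanging
the roles of the two factors gives the same for $Q_\perp V_t$.
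\end{proof}

\subsection{Proof of Lemma \ref{lem:trim}}

\begin{proof}
We follow \citet{Yi}. Let $E=L_t-L^*$. In row $i$, at least $\gamma\alpha r_i$
observed entries of $L_t-X$ have magnitude at least $\tau_i$. At most
$\alpha r_i$ of them are corrupted, and on the others $L_t-X$ equals $E$. Hence
\[
(\gamma-1)\,\alpha r_i\tau_i^2\le\sum_{j:\,(i,j)\in\Omega}E_{ij}^2 ,
\]
and likewise for columns. Each $(i,j)\in\Lambda_*\setminus\Lambda_t$ satisfies
$(L_t-X)_{ij}^2\le\tau_i^2+(\tau_j')^2$. By Assumption~\ref{as:out},
\[
\|L_t-X\|_{F(\Lambda_*\setminus\Lambda_t)}^2
\le\sum_i\alpha r_i\tau_i^2+\sum_j\alpha c_j(\tau_j')^2
\le\frac2{\gamma-1}\|E\|_{F(\Omega)}^2\le\epsilon^2\|E\|_{F(\Omega)}^2 .\qedhere
\]
\end{proof}

\end{document}
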